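# Local Maxima of the Dip in Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dip of a projected sample measures its departure from unimodality. Krause and Liebscher showed that it can be differentiated with respect to the projection, and several clustering methods now maximize it by gradient ascent. In this paper, we ask how many local maxima such a search faces, and where they lie. For $N$ observations from a smooth density on $\mathbb R^d$, we prove that every region of multimodal directions contains on the order of $N^{d-1}$ strict local maxima, even if the population dip has no critical point there. We give an explicit formula for their density. It holds down to angular scale $(\log N)^{O(1)}/N$, which is optimal up to the logarithm. The proof identifies local maxima with Radon partitions of $d+2$ observations and counts them with a ballot identity for the modal triangle. We also determine the limit law of the sample gradient, which remains random as $N\to\infty$.

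**Keywords.** Dip Test, Projection Pursuit, Modal Triangle, Local Maxima, Ballot Theorem, Kac–Rice Formula

## 1 Introduction

Multimodal projection pursuit looks for directions along which a data set splits into clusters. A natural index for this purpose is the dip, the distance in supremum norm from a distribution function to the unimodal ones [Hartigan & Hartigan, 1985]. Krause & Liebscher [2005] observed that the dip of a projected sample is determined by three observations, the *modal triangle*. They differentiated the height of this triangle and obtained a gradient ascent algorithm. They anticipated local maxima, but also reported that the dip varies very smoothly with the direction.

There is a good reason for this appearance. The sample dip $D_N(a)$ converges to the population dip $D(a)$ at rate $N^{-1/2}$, uniformly in the direction $a$. One might therefore hope that, for large $N$, the local maxima of $D_N$ gather near the critical points of $D$.

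To see what happens instead, consider the planar mixture of two Gaussians that Krause and Liebscher call a PCA trap. Its multimodal directions form two antipodal arcs. Our results show that every closed subarc contains $(c+o_P(1))N$ strict local maxima of $D_N$, with an explicit $c>0$. A continuous ascent from a fixed multimodal direction turns through an angle of at most $(\log N)^{O(1)}/N$. More data makes the graph look smoother, but shortens the distance that an ascent can travel.

In this paper, we establish the corresponding count in every dimension. Section 2 discusses earlier work. Section 3 describes the modal triangle and the limit law of the gradient. Section 4 states the main theorem and the three lemmas behind it, and Section 5 gives examples. All proofs are in Appendix A.

## 2 Related Results

This section reviews the use of the dip gradient and the closest results for other objectives. We know of no earlier estimate of the number of local maxima of the dip.

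**Optimizing the dip** The modal-triangle gradient is used for subspace clustering, feature extraction and the training of autoencoders [Maurus & Plant, 2016, Schelling *et al.*, 2020, Leiber *et al.*, 2022, Bauer *et al.*, 2023]. These methods are evaluated empirically.

**Derivatives of order statistics** Hong [2009] proved that the pathwise derivative of a sample quantile is asymptotically unbiased but inconsistent, and that averaging over batches restores consistency. Theorem 3.4 is the analogue for the dip, and the batching idea is his.

**Counting local optima** Krivulin [1992] gave an exact count of the local minima in least median of squares regression. That count is combinatorial. It concerns one order statistic of fixed rank and does not locate the minima. For the dip, three ranks are selected by an optimization and change with the direction.

For robust phase retrieval in dimension $d\ge4$, Wang *et al.* [2026] showed that the expected number of spurious local minima is at least of order $N^{d/2-1}$, and that one exists with asymptotic probability at least $0.136$. The minima they construct approach the population saddles. Like them, we compute two moments by a Kac–Rice change of variables. For the dip we obtain a law of large numbers for all strict local maxima in a region, valid away from critical points and at nearly the smallest possible scale.

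**Tools** Lemma 3.2 is a form of the equivalence between dip and excess mass [Müller & Sawitzki, 1991]. Since we need it for tied observations, we include a taut string proof (*cf.* [Hartigan & Hartigan, 1985, Davies & Kovac, 2004]). Lemma 4.8 extends to triangles the path argument behind the ballot theorem of Takács [1967].

## 3 The modal triangle and its gradient

Fix $d\ge2$ and put $m=d-1$ and $q=d+2$. Throughout, $X_1,\dots,X_N$ are independent with a strictly positive $C^1$ density $p$ on $\mathbb R^d$ such that
$$p(x)+|\nabla p(x)|\le Ce^{-c|x|}.$$
Every finite mixture of nondegenerate Gaussians qualifies.

For a unit vector $a$, let $F_a$ and $f_a$ be the distribution function and density of $a\cdot X$. Let $D(a)$ be the dip of $F_a$, and $D_N(a)$ the dip of the projected sample. The *multimodal directions* form the open set $\Omega=\{a:D(a)>0\}$. We write $Q_{a,t}$ for the law of the component of $X$ orthogonal to $a$, given $a\cdot X=t$. The supremum norm is denoted by $\|\cdot\|$.

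**Definition 3.1.** Let $H$ be bounded, nondecreasing and right-continuous. A *zigzag* consists of points $t_1\le t_2<t_3\le t_4$ and a slope $\Lambda\ge0$. With $V(t)=H(t)-\Lambda t$, its *legs* are
$$\alpha=V(t_2)-V(t_1-),\qquad \beta=V(t_2)-V(t_3-),\qquad \gamma=V(t_4)-V(t_3-).$$
Its *size* is $\min(\alpha,\beta,\gamma)$, and $z(H)$ is the supremum of all sizes.

Clearly $|z(H)-z(H')|\le2\|H-H'\|$. The next lemma relates $z$ to the dip.

**Lemma 3.2.** *If $H$ is a distribution function with largest jump $j$, then $z(H)\le2\,\mathrm{dip}(H)\le\max(z(H),j)$.*

A *triangle* is a triple $t=(t_1<t_2<t_3)$. We always write $s=(t_2-t_1)/(t_3-t_1)$. The *heights* of $t$, one for each sign, are
$$h^+(t)=H(t_2)-(1-s)H(t_1-)-sH(t_3-),\qquad h^-(t)=(1-s)H(t_1)+sH(t_3)-H(t_2-).$$

**Definition 3.3.** A zigzag is *optimal* if its size is $z(H)$, $t_1$ minimizes $V(\cdot-)$ on $(-\infty,t_2]$, and $t_4$ maximizes $V$ on $[t_3,\infty)$. If an optimal zigzag has $\alpha=\beta$, then $(t_1,t_2,t_3)$ is a *modal triangle* of sign $+$. If it has $\beta=\gamma$, then $(t_2,t_3,t_4)$ is a modal triangle of sign $-$.

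A modal triangle has height $z(H)$, and $\Lambda$ is the slope of its base. Let $T_N(a)$ be a modal triangle of the sample projected on $a$. The following theorem shows that its corners are the three observations on which the dip locally depends, as in [Krause & Liebscher, 2005].

**Theorem 3.4.** *Let $a\in\Omega$. With probability tending to one, $t=T_N(a)$ is unique and $D_N$ is differentiable at $a$, with*
$$\nabla D_N(a)=\pm\frac{\lambda}{2}\big((1-s)Y_1+sY_3-Y_2\big).\tag{1}$$
*Here $\pm$ and $\lambda$ are the sign and slope of $t$, and $Y_j$ is the orthogonal component of the observation at $t_j$. Given the projected sample, the $Y_j$ are independent with laws $Q_{a,t_j}$.*

*If $F_a$ has a unique modal triangle, then $\nabla D_N(a)$ converges in distribution to the vector (1) formed from that triangle. This vector has a positive density on $a^\perp$ and mean $\nabla D(a)$. The average of the gradients from $\lfloor\sqrt N\rfloor$ disjoint batches of size $\lfloor\sqrt N\rfloor$ converges in probability to $\nabla D(a)$.*

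Thus the gradient of the full sample behaves like a stochastic gradient based on three observations. In the setting of the second paragraph, if $\nabla D(a)\ne0$, it points downhill for $D$ with a probability that does not tend to zero.

## 4 Counting local maxima

### 4.1 The density of local maxima

Let $M_N(A)$ be the number of strict local maxima of $D_N$ in a set $A$ of directions.

**Definition 4.1.** Fix a direction $a$ and a triangle $t$. For positive integers $k=(k_1,k_2,k_3)$ with sum $q$, let $\Delta_j\subset a^\perp$ be the convex hull of $k_j$ points drawn from $Q_{a,t_j}$, all independently. Put
$$\rho(a,t)=f_a(t_2)^{m}\sum_k\mathbb E\Big[\operatorname{vol}_m(\Delta_1+\Delta_2+\Delta_3)\,\mathbf 1\big\{\Delta_2\cap((1-s)\Delta_1+s\Delta_3)\ne\emptyset\big\}\Big].$$

This function is positive because $p$ is, and continuous by dominated convergence. Our main result needs no uniqueness or nondegeneracy assumption on the population modal triangle.

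**Theorem 4.2.** *Let $K\subset\Omega$ be compact. Let $A_N\subset K$ be Borel sets of diameter at most $r_N$, where $(\log N)^{200d}/N\le r_N\le2$. Then*
$$M_N(A_N)=N^{d-1}\int_{A_N}\rho\big(a,T_N(a)\big)\,da+o_P\big((Nr_N)^{d-1}\big),$$
*where $da$ is surface measure. With probability tending to one, the integrand lies between two positive constants depending only on $p$ and $K$. If instead $r_N=o(1/N)$, then $\mathbb P(M_N(A_N)=0)\to1$.*

We have not optimized the power of the logarithm. When the population triangle determines $\rho$, the count has a deterministic limit.

**Corollary 4.3.** *Suppose that for almost every $a\in K$, the function $\rho(a,\cdot)$ takes a single value $\rho(a)$ on the modal triangles of $F_a$. Then $M_N(K)/N^{d-1}\to\int_K\rho(a)\,da$ in probability.*

In the plane, these maxima block every continuous ascent.

**Corollary 4.4.** *Let $d=2$ and $a\in\Omega$. With probability tending to one, every continuous path from $a$ along which $D_N$ is nondecreasing stays within angle $(\log N)^{400}/N$ of $a$.*

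### 4.2 Approach

Fix $a_0\in K$ and write $X_i=(Z_i,Y_i)\in\mathbb R\times\mathbb R^m$, with $Z_i=a_0\cdot X_i$. Since the dip is scale invariant, we may represent nearby directions by $(1,u)$ with $|u|\le N^{-1/2}$. Let $F_u$ and $f_u$ be the distribution function and density of $Z+u\cdot Y$, and put $F=F_0$ and $f=f_0$. The *counting function* of the projected sample is
$$H_u(t)=\#\{i:Z_i+u\cdot Y_i\le t\}.$$
Put $L=\log^2N$. From now on $N$ is large, constants depend only on $p$ and $K$, and all estimates are uniform in $a_0$ and $u$.

At *resolution* $\delta$, a *block* is an interval $[i\delta,(i+1)\delta]$ with $i\in\mathbb Z$. A *box* is a product $\mathbf I=I_1\times I_2\times I_3$ of three disjoint blocks in increasing order.

**Definition 4.5.** A counting function $H$ is *$b$-stable* if $\|H-NF\|+b\le N^{2/3}$ and there are a sign and a box $\mathbf I$ with the following properties.

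1. For every counting function $H'$ with $\|H'-H\|\le b$, the modal triangles of $H'$ are exactly its highest triangles of that sign in $\mathbf I$.
2. For $H$, the greatest height in $\mathbf I$ exceeds the greatest height on $\partial\mathbf I$ by more than $4b$.

The box is unique. A counting function within distance $b'\le b$ of $H$ is $(b-b')$-stable with the same box. The first lemma says that adding a few observations rarely moves the modal triangle far.

**Lemma 4.6.** *Let $L\le b\le\sqrt n$ and $n\le N^{1/20}$. For each $u$, the function $H_u$ is $b$-stable at resolution $n/N$ with probability at least $1-L^{13}b/\sqrt n$. The same holds for any sample size between $N-2q$ and $N$.*

The second lemma identifies the local maxima with Radon partitions.

**Lemma 4.7.** *Almost surely, the following holds whenever $H_u$ is $d$-stable. Let $t$ be a modal triangle of $H_u$, and let $B_j$ be the set of observations projected to $t_j$. Then $u$ is a local maximum of $D_N$ if and only if*
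$$\operatorname{conv}(B_2)\cap\operatorname{conv}(B_1\cup B_3)\ne\emptyset.\tag{2}$$
*In that case $|B_1|+|B_2|+|B_3|=d+2$, the modal triangle is unique, and the maximum is strict.*

It remains to find how often three groups of tied observations form the modal triangle. To first order, the answer does not depend on the fine arrangement of the other observations.

**Lemma 4.8.** *Let $H$ be $q$-stable at a resolution $\delta\le N^{-1/2}$, with box $\mathbf I$. For $k$ as in Definition 4.1, let $S_k(H)$ be the set of $t$ such that $t$ is a modal triangle of $H+\sum_jk_j\mathbf 1_{[t_j,\infty)}$. Then $S_k(H)\subset\mathbf I$, and uniformly in $H$,*
$$\operatorname{vol}_3S_k(H)=(1+o(1))\frac{k_1k_2k_3}{(N\lambda)^3},$$
*where $\lambda$ is any value of $f$ on $I_2$.*

There are on the order of $N^{d+2}$ choices of the groups, and Lemma 4.8 contributes $N^{-3}$. This explains the exponent $d-1$. Because the lemma is deterministic, it also makes the second moment factorize.

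## 5 Examples

**The plane.** For $d=2$, exactly one $\Delta_j$ is a segment. The indicator in Definition 4.1 says that $Y_2-(1-s)Y_1-sY_3$ changes sign as $Y_j$ runs along it. Hence, for independent $Y_j\sim Q_{a,t_j}$,
$$\rho(a,t)=2f_a(t_2)\operatorname{Cov}\big(Y_2-Y_1-Y_3,\ \mathbf 1\{Y_2>(1-s)Y_1+sY_3\}\big).$$
If all three laws are $\mathcal N(0,\sigma^2)$, as in the separating direction of the PCA trap, this equals $2\sigma f_a(t_2)/\sqrt{\pi(1-s+s^2)}$.

**Two Gaussians with a common covariance.** Every multimodal projection is bimodal. The corners of an optimal zigzag are the four solutions of $f_a=\Lambda$. Along these solutions $\beta$ increases with $\Lambda$, while $\alpha$ and $\gamma$ decrease, so the optimal zigzag is unique.

For unequal weights, the antimode lies on the lighter side of the midpoint of the two means. Reflecting the smaller bump in that midpoint shows $\alpha\ne\gamma$, so the modal triangle is unique. For equal weights, the two modal triangles are mirror images and have the same $\rho$. Corollary 4.3 therefore applies to every compact $K\subset\Omega$.

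**Many tight clusters.** Suppose the means of a Gaussian mixture affinely span $\mathbb R^d$. In every direction, some gap between consecutive projected means is bounded below. For sufficiently small covariances, $\Omega$ is therefore the whole sphere, and the total number of strict local maxima has order $N^{d-1}$.

## 6 Conclusions

We determined the number and location of the local maxima of the sample dip in multimodal directions. They occur throughout, at spacing of order $1/N$, and the gradient between them retains noise of constant size. This supports long trial steps, as in the line search of Krause and Liebscher, and averaging gradients over batches. Our results do not show that their line search fails. We have also not treated directions with $D(a)=0$, or proved that gradient flow stops after a short distance when $d\ge3$.

## A Proofs

*Proof of Lemma 3.2.* If $G$ is unimodal, then $G(t)-\Lambda t$ is successively nonincreasing, nondecreasing and nonincreasing. Hence $z(G)=0$ and $z(H)\le2\|H-G\|$.

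For the upper bound, by uniform approximation we may assume that $H$ is supported in $[-R,R]$. Take $h>\max(z(H),j)$ and a large $R'$. Minimize $\int G'^2$ on $[-R',R']$ subject to $G(-R')=0$, $G(R')=1$ and
$$H(t)-h/2\le G(t)\le H(t-)+h/2.$$
This is feasible since $j<h$, and the minimizer satisfies $0\le G\le1$. Its lower and upper contact sets are closed and disjoint. It is convex on intervals without lower contacts and concave on intervals without upper contacts. If all upper contacts precede all lower contacts, then $G$ is a unimodal distribution function and $2\,\mathrm{dip}(H)\le h$.

Otherwise there are consecutive contacts $t_2<t_3$, the first lower and the second upper. Both lie in $[-R,R]$. Between them $G$ is linear with slope $\Lambda\ge h/(2R)$, and $\beta=h$. There is an upper contact before $t_2$, since otherwise concavity gives $G(t_2)\ge\Lambda(R'-R)>1$. Let $t_1$ be the last one. Concavity on $[t_1,t_3]$ gives $\alpha\ge h$. Symmetrically we find $t_4$ with $\gamma\ge h$. This contradicts $h>z(H)$. □

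### Preliminary estimates

The densities $f_u$ are uniformly bounded and Lipschitz, and $\|F_u-F\|+\|f_u-f\|\le C|u|$. Call $H$ *close* if $\|H-NF\|\le N^{2/3}$.

Let $c_0$ be the constant in part (a) below. For a given slope, call $t$ *$b$-low* if $V(t-)\le V(t'-)+b$ for all $|t'-t|\le c_0$. Call it *$b$-high* if $V(t)\ge V(t')-b$ for all such $t'$. In either case $t$ is *$b$-extreme*.

**Lemma A.1.** *There are $c_0,C_0>0$ such that every close $H$ has $z(H)\ge c_0N$ and has an optimal zigzag. Moreover:*

*(a) Every optimal zigzag has $|t_j|\le C_0$, $t_{j+1}-t_j\ge2c_0$ and $c_0\le\Lambda/N\le C_0$.*

*(b) It has $\beta=\min(\alpha,\gamma)$. The points $t_1,t_3$ are $0$-low and $t_2,t_4$ are $0$-high.*

*(c) If $t$ is $b$-extreme for a slope $\Lambda$ and $b\le\sqrt N$, then $|f(t)-\Lambda/N|\le N^{-1/7}$.*

*Proof.* Lemma 3.2 gives $z(H)\ge cN$. Consider a zigzag of size at least $cN/2$. Both $[t_1,t_2]$ and $[t_3,t_4]$ have $F$-mass bounded below. So their lengths are bounded below and $t_2,t_3$ are bounded. Then $\alpha\ge0$ gives $\Lambda\le CN$. The bound on $\beta$ gives $\Lambda(t_3-t_2)\ge cN/2$, which bounds $\Lambda/N$ and $t_3-t_2$ below. Finally, $\alpha,\gamma\ge0$ bound $t_1$ and $t_4$. This proves (a), and existence follows from upper semicontinuity.

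If $\beta\ne\min(\alpha,\gamma)$, a small change of $\Lambda$ increases the size. If $t_2$ or $t_3$ is not extreme, moving it increases $\beta$ and one outer leg, after which a small decrease of $\Lambda$ increases the size. The outer points are extreme by definition. This proves (b).

If (c) fails, then $NF(t')-\Lambda t'$ rises by at least $cN^{5/7}$ on one side of $t$ and falls by as much on the other, within distance $c_0$. This exceeds $2N^{2/3}+b$, a contradiction. □

A close function has jumps at most $2N^{2/3}$. Hence $2ND_N(u)=z(H_u)$ whenever $H_u$ is close. By (b), the corners of its modal triangles are observations.

Call a sample *good* if the following hold for all $u$.

- **(G1)** $|X_i|\le L$ for all $i$.
- **(G2)** $|H_u(I)-NF_u(I)|\le L+\sqrt{LNF_u(I)}$ for all intervals $I$, where $H_u(I)$ and $F_u(I)$ denote masses.
- **(G3)** For $c_0N\le\Lambda\le C_0N$ and $L\le b\le N^{1/20}$, the $b$-extreme points of $H_u$ in $[-C_0,C_0]$ can be covered by $CL$ intervals of length $b^2/N$.

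By (G1) and (G2), $\|H_u-NF\|\le C\sqrt{LN}$ and
$$\|H_u-H_{u'}\|\le CL(1+N|u-u'|).\tag{3}$$

**Lemma A.2.** *A sample of size between $N-2q$ and $N$ is good with probability at least $1-e^{-cL}$.*

*Proof.* (G1) follows from the tail assumption. For (G2) we use the relative Vapnik–Chervonenkis inequalities [Boucheron *et al.*, 2005, Theorem 5.1]. For a class of sets with shatter coefficient $\mathbb S$, each of $\sup(P-P_N)/\sqrt P$ and $\sup(P_N-P)/\sqrt{P_N}$ exceeds $\epsilon$ with probability at most $4\,\mathbb S(2N)e^{-N\epsilon^2/4}$. Apply this to slabs, with $N\epsilon^2=L/4$.

For (G3), by (3) it suffices to treat polynomially many fixed triples $(u,\Lambda,b)$, with $b$ enlarged by a constant factor. Split $[-C_0,C_0]$ into boundedly many closed intervals $J$ of length at most $c_0$. Put $v=\lfloor\inf_JV(\cdot-)\rfloor$. By Lemma A.1(c), each $b$-low point of $J$ lies in
$$E=\{t\in J:\ |f(t)-\Lambda/N|\le N^{-1/7},\ V(t-)\le v+b+1\}.$$
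There are $O(N)$ possible values of $v$. Fix one, and replace the sample by a Poisson process of intensity $Nf_u$. This costs a factor $O(\sqrt N)$ in probability.

Let $\theta_1$ be the first point of $E$, and $\theta_{i+1}$ the first point of $E$ at or after $\theta_i+b^2/N$. These are stopping times. Given the past, the increment of $V$ over $(\theta_i,\theta_i+b^2/N]$ is a centered Poisson variable with variance of order $b^2$, plus $o(1)$. With probability bounded below, it takes $V$ below $v$. Hence the probability that $V\ge v$ on $J$ and more than $L$ stopping times exist is at most $e^{-cL}$. High points are treated in the same way, and a union bound completes the proof. □

**Lemma A.3.** *Let the sample be good and $L\le b\le N^{1/30}$. The corners of all modal triangles of all counting functions within distance $b$ of $H_u$ can together be covered by $CL$ intervals of length $b^2/N$.*

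*Proof.* Take optimal zigzags $(t',\Lambda')$ and $(t'',\Lambda'')$ of two such functions $H'$ and $H''$. Suppose $|t_j'-t_j''|\le c_0$ for $j=2,3$. Lemma A.1(b) gives
$$z(H')\ge z(H'')-4b+(\Lambda'-\Lambda'')(t_3''-t_2'').$$
Since $|z(H')-z(H'')|\le4b$, symmetry yields $|\Lambda'-\Lambda''|\le Cb$. All the slopes therefore lie in boundedly many intervals of length $Cb$. Every corner is then $Cb$-extreme for $H_u$ at one of boundedly many slopes, and (G3) applies. □

**Lemma A.4.** *For a good sample, $D_N$ is continuous in $u$, and each cube of side $1/N$ contains at most $L^{23m}$ strict local maxima.*

*Proof.* Let $\xi_1\le\dots\le\xi_N$ be the projections. Then $z(H_u)$ is the maximum, over ranks $i_1\le i_2<i_3\le i_4$ and $\Lambda\in[0,C_0N]$, of
$$\min\big\{i_2-i_1+1-\Lambda(\xi_{i_2}-\xi_{i_1}),\ \ \Lambda(\xi_{i_3}-\xi_{i_2})-(i_3-i_2-1),\ \ i_4-i_3+1-\Lambda(\xi_{i_4}-\xi_{i_3})\big\}.$$
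This proves continuity.

On the doubled cube, (3), Lemma A.3 and (G2) leave at most $CL^3$ observations that can be corners. The height of a triangle is $\pm(i-i's(u))$, where $s(u)$ is a ratio of affine functions with positive denominator. For given corners, each of the counts $i,i'$ takes $O(L)$ values. Thus $z(H_u)$ is a continuous selection from at most $CL^{11}$ such functions $g$.

Let $u$ be a strict local maximum, and consider those $g$ with $g(u)=z(H_u)$. The sign of $g(u+w)-g(u)$ is that of a linear form $\ell_g(w)$. For each $w\ne0$, one of these forms is negative, so $0$ is interior to their convex hull. By Steinitz's theorem, it is interior to the hull of at most $2m$ of them. Then $u$ is the unique maximizer on the cube of the minimum of the corresponding functions. There are at most $(CL^{11})^{2m}\le L^{23m}$ such subfamilies. □

### The gradient

*Proof of Theorem 3.4.* Take $a_0=a$. Distinct signed triangles of observations have almost surely distinct heights, since these are distinct rational functions of the order statistics. For a good sample, continuity therefore forces $z(H_u)$ to equal the height of one fixed triangle of observations near $u=0$. Differentiating and using
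$$\nabla s=\frac{Y_2-(1-s)Y_1-sY_3}{t_3-t_1}$$
gives (1). The triangle depends only on the $Z_i$, which gives the conditional laws.

By Lemma A.1(a) and the continuity of $F$, modal triangles of close functions can accumulate, as $N\to\infty$, only at modal triangles of $F$ with the same sign. Their normalized slopes converge along with them. If $F$ has a unique modal triangle $\tau$, convergence in distribution follows.

Suppose $\tau$ has sign $+$. By uniqueness, its zigzag has $\gamma>\beta$. So for small $u$, any triangle near $\tau$ extends to a zigzag of $F_u$ whose size is its height $h_u^+$. The modal triangles $\tau(u)$ of $F_u$ tend to $\tau$. Consequently
$$h_u^+(\tau)-h_0^+(\tau)\le2D(u)-2D(0)\le h_u^+(\tau(u))-h_0^+(\tau(u)).$$
The derivative $\nabla_uF_u(t)=-\int y\,p(t-u\cdot y,y)\,dy$ is continuous, and each $f(\tau_j)$ equals the slope of $\tau$. Hence $\nabla D(a)$ exists and is the mean of (1). The other sign is symmetric.

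All batches are good with probability tending to one. The gradient of a batch, multiplied by the indicator that the batch is good, has bounded second moment. Its mean therefore tends to $\nabla D(a)$, and Chebyshev's inequality proves the last claim. □

### The three lemmas

*Proof of Lemma 4.6.* Put $\delta=n/N$ and $H=H_u$. Condition on the block counts, assumed compatible with a good sample. Let $\bar H$ interpolate $H$ linearly between block endpoints. For a good sample, $\|H-\bar H\|\le b_1:=C\sqrt{Ln}$.

Call a signed box a *candidate* if it contains a modal triangle of that sign for some counting function within distance $2b_1$ of $\bar H$. The candidates depend only on the counts. By Lemma A.3 they use at most $CL^2$ blocks, so there are at most $CL^6$ of them.

Consider a candidate of sign $+$, with left endpoints $e=(e_1,e_2,e_3)$. Define $V$ using the slope of the chord from $e_1$ to $e_3$. On the box, uniformly,
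$$h^+(t)=h^+(e)+[V(t_2)-V(e_2)]+(1-s(e))[V(e_1)-V(t_1-)]+s(e)[V(e_3)-V(t_3-)]+O(n\delta).\tag{4}$$
Let $\eta_j$ be the maximum of the bracket involving $t_j$. Given the counts, $\eta_j$ depends only on the observations in $I_j$, and different blocks are independent. We claim that
$$\mathbb P(\eta_j\in J\mid\text{counts})\le Cb\sqrt{L/n}\quad\text{for each interval $J$ of length }O(b).\tag{5}$$

The block contains $n_j\asymp n$ points. Their joint law is within total variation distance $O(n\delta)$ of that of independent uniform points. The chord slope differs by $O(n)$ from the slope of a modal triangle in the box. By Lemma A.1(c) and (G2), the increment of $V$ across the block is therefore $O(\sqrt{Ln})$.

By Komlós *et al.* [1975], the centered counting process of $n_j$ uniform points can be coupled with $\sqrt{n_j}$ times a Brownian bridge, with supremum error exceeding $C\log n_j+y$ with probability at most $Ce^{-cy}$. Take $y=L\le b$. Up to this error, $\eta_j/\sqrt{n_j}$ is the maximum of a Brownian bridge from $0$ to some $\theta=O(\sqrt L)$. That maximum has tail $e^{-2v(v-\theta)}$ for $v\ge\max(\theta,0)$, and hence density at most $2+2|\theta|$. This proves (5). The other sign is symmetric.

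No box is a candidate for both signs, because its two greatest heights sum to $O(n)$, while a candidate has height at least $cN$. So of two distinct candidates, one uses a block that the other does not. The weights in (4) are bounded below. By (5), outside an event of probability $CL^{12}b\sqrt{L/n}$, the greatest heights of any two candidates differ by more than $8b$. Comparing each $\eta_j$ with the two endpoint values of its bracket shows likewise that every candidate has property 2 of Definition 4.5.

Suppose these events hold and the sample is good. Let $\|H'-H\|\le b$. Any modal triangle of $H'$ lies in a candidate, and by Lemma A.1(b) it is a highest triangle there. The greatest height of that candidate for $H$ is then within $4b$ of $z(H)$. Only one candidate has this property.

Conversely, another highest triangle of $H'$ in that box attains the same three extreme values of $H'(t)-\Lambda t$, where $\Lambda$ is the slope of the modal triangle. This function oscillates by only $O(n)$ on a block. Substituting the new triangle in the zigzag therefore gives another optimal zigzag. This proves property 1. □

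We next record a change of variables. Fix disjoint groups $B_1,B_2,B_3$ of observations, with sizes $k_j\ge1$ summing to $q$. Almost surely there is exactly one $u\in\mathbb R^m$ that projects each $B_j$ to a single point $t_j$. Let $y$ be the list of their $Y$-coordinates. Substituting $Z_i=t_j-u\cdot y_i$ shows that $(u,t,y)$ has density
$$\mathcal J(y)\prod_j\prod_{i\in B_j}p(t_j-u\cdot y_i,y_i).\tag{6}$$
Here $\mathcal J(y)$ is the absolute determinant of the $m$ differences between each $y_i$ and a fixed member of its group. With $\Delta_j=\operatorname{conv}\{y_i:i\in B_j\}$,
$$\mathcal J(y)=\operatorname{vol}_m(\Delta_1+\Delta_2+\Delta_3)\prod_j(k_j-1)!.\tag{7}$$
For tied groups of any sizes, (2) is equivalent to $0\in\Pi:=\Delta_2-(1-s)\Delta_1-s\Delta_3$.

*Proof of Lemma 4.7.* Almost surely, any $d+1$ observations are affinely independent, and any $d$ differences of observations along the edges of a forest are linearly independent. The second fact gives $\sum|B_j|\le q$. By the first, (2) forces $\sum|B_j|=q$, with all coefficients of the affine dependence nonzero. In that case $0$ is interior to $\Pi$.

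When $\sum|B_j|=q$, the triangle $t$ has a density given $u$, $y$ and the other observations, by (6). For a fixed ordering of the projections, its height is a rational function depending on each $t_j$. The height of any other triangle of observations omits some $t_j$. Equal heights therefore have probability zero, and $t$ is the only modal triangle.

For small $w$ we have $\|H_{u+w}-H_u\|\le d$, so $2ND_N(u+w)$ is the greatest height in the box. Suppose the sign is $+$. In direction $u+w$, take the lowest points of $B_1$ and $B_3$ and the highest point of $B_2$. This triangle stays in the box and has the same counts as $t$. Its ratio $s$ changes by an amount with the sign of $\max_{y\in\Pi}w\cdot y$, and its height decreases in $s$.

If $0\notin\Pi$, arbitrarily small $w$ therefore increase the dip. If $0\in\Pi$, uniqueness shows that this triangle is the highest for small $w$. Its height strictly decreases because $0$ is interior to $\Pi$. The other sign follows by reflection. □

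*Proof of Lemma 4.8.* By reflection, assume that the sign is $+$. By stability, $S_k(H)$ consists of those $t\in\mathbf I$ that are highest in $\mathbf I$ after the insertion. We ignore the null set where some $t_j$ is a jump of $H$. The base of the inserted triangle has slope
$$\Lambda=\frac{H(t_3)-H(t_1)+k_1+k_2}{t_3-t_1},$$
which does not depend on $t_2$. Put $V(x)=H(x)-\Lambda x$ and $\mu_j(\Lambda)=\min_{I_j}V(\cdot-)$.

The triangle is highest exactly when its corners are extreme in their blocks after the insertion. Necessity is Lemma A.1(b), and sufficiency follows from the formula for $h^+$. Explicitly, the conditions are:

- For $j=1,3$: $V\ge V(t_j)$ on $I_j$ to the left of $t_j$, and $w_j:=V(t_j)-\mu_j(\Lambda)\le k_j$.
- For $j=2$: $V\le V(t_2)$ on $I_2$ to the right of $t_2$, and $\max_{I_2}V-V(t_2)\le k_2$.

We first show that $(t_1,t_3)\mapsto(w_1,w_3)$ is a bijection, up to null sets, from the admissible bases onto $[0,k_1]\times[0,k_3]$. The formula for $\Lambda$ is equivalent to
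$$\mu_1(\Lambda)-\mu_3(\Lambda)=k_1+k_2+w_3-w_1.$$
The left side is piecewise linear with derivative $\sigma_3-\sigma_1\ge c$, where $\sigma_j$ is the minimizer in $I_j$. It vanishes at the slope $\Lambda_H$ of the modal triangle of $H$. Thus $w$ determines $\Lambda$, and $\Lambda=\Lambda_H+O(1)$.

Such a change of slope alters increments of $V$ within a block by $O(\delta)$. By property 2, $V$ therefore exceeds $\mu_j+k_j$ at the left end of $I_j$. Since $V$ has no downward jumps, $V(\cdot-)$ reaches the level $\mu_j+w_j$, and $t_j$ must be the first point where it does so. The values of $w$ for which this point is a jump form a null set, being the image of finitely many segments under a semialgebraic map. This proves the bijection.

Almost everywhere,
$$dw_j=-\Lambda\,dt_j-(t_j-\sigma_j)\,d\Lambda,\qquad d\Lambda=-\Lambda\,\frac{dt_3-dt_1}{t_3-t_1}.$$
So the Jacobian is $\Lambda^2(\sigma_3-\sigma_1)/(t_3-t_1)$.

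Now fix an admissible base. The function $x\mapsto\max\{V(x'):x'\in I_2,\ x'\ge x\}$ is continuous. It has slope $-\Lambda$ where it equals $V$ and slope $0$ elsewhere. By property 2 it falls by more than $k_2$. The admissible $t_2$ therefore have total length exactly $k_2/\Lambda$. Altogether we obtain the exact identity
$$\int_{S_k(H)}\Lambda^3\,\frac{\sigma_3-\sigma_1}{t_3-t_1}\,dt=k_1k_2k_3.$$
The fraction is $1+O(\delta)$, and $\Lambda=(1+o(1))N\lambda$ by Lemma A.1(c). □

### The count

*Proof of Theorem 4.2.* Put
$$n=L^{46m+32},\qquad\delta=n/N,\qquad r=\delta L^{46m+4}\le(\log N)^{200d}/N.$$
Split $A_N$ into $O((r_N/r)^m)$ pieces of diameter at most $r$. Use a chart centered at a point of each piece, so that the chart distorts measure by a factor $1+o(1)$.

We discard the event that, for some chart, a subsample missing at most $2q$ observations is not good. By Lemma A.2, it has negligible effect on the moments of polynomially bounded counts. The bounds on the integrand now follow from Lemma A.1(a). It suffices to prove the formula for one piece $A$, uniformly, with error $o((Nr)^m)$ in $L^1$.

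*Reduction to peaks.* Call a triple of groups $B=(B_1,B_2,B_3)$ as in (6) a *peak* if:

- its direction $u$ lies in $A$;
- $t$ is a modal triangle of $H_u$, and (2) holds;
- the counting function of the other observations in direction $u$ is $L$-stable at resolution $\delta$.

By Lemma 4.7, distinct peaks give distinct strict local maxima. Cover $A$ by $O((Nr)^m)$ grid cubes of side $1/N$. If the counting function at the center of a cube is $L^2$-stable, then by (3) every local maximum of that cube in $A$ comes from a peak. By Lemmas 4.6 and A.4, the expected number of remaining strict local maxima is at most
$$C(Nr)^mL^{23m+15}/\sqrt n=o((Nr)^m).$$
It thus suffices to count peaks. Let $\Xi$ be the sum of $1/\rho(a_0,t)$ over all peaks.

*First moment.* Let $\phi_k(u,t,y)$ be the density (6) multiplied by
$$\frac{\mathbf 1\{0\in\Pi\}}{k_1!\,k_2!\,k_3!\,\rho(a_0,t)}.$$
On the box $\mathbf I$ of a stable function, $\phi_k\le Ce^{-c|y|}$, and $f=\lambda+o(1)$ on all three blocks. By (7) and Definition 4.1,
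$$\sum_kk_1k_2k_3\int\sup_{t\in\mathbf I}\phi_k(u,t,y)\,dy=(1+o(1))\lambda^3,\tag{8}$$
and the same holds with the infimum. Uniformity follows from compactness and dominated convergence, since for fixed $s$ the set of $y$ with $0\in\partial\Pi$ is null.

There are $(1+o(1))N^q/(k_1!k_2!k_3!)$ choices of groups with sizes $k$. Condition on the other observations, whose counting function $H$ in direction $u$ is $L$-stable with probability $1-o(1)$. Integrate over $t\in S_k(H)$ using Lemma 4.8, and then use (8). Since $q-3=m$, this gives
$$\mathbb E\,\Xi=(1+o(1))N^m|A|.\tag{9}$$

*Second moment.* Consider an ordered pair of peaks $B,B'$ with parameters $(u,t,y)$ and $(u',t',y')$. Say that they *interfere* if an observation of one projects, in the direction of the other, within $2\delta$ of a corner of the other. Equal or overlapping peaks always interfere.

Suppose they do not interfere, and condition on the set $R$ of the remaining $N-2q$ observations. The counting functions of $R$ in directions $u$ and $u'$ are $(L-q)$-stable. So $R$, $u$ and $u'$ determine boxes $\mathbf I\ni t$ and $\mathbf I'\ni t'$.

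Move $t'$ to the left endpoints of $\mathbf I'$, keeping $u'$ and $y'$ fixed. Each observation of $B'$ moves by at most $\delta$ in direction $u$, so the counting function in that direction does not change on the blocks of $\mathbf I$. By stability, $t$ remains a modal triangle. Hence $t\in S_k(\tilde H)$ for a stable function $\tilde H$ that depends on neither $t$ nor $t'$. Symmetrically, $t'$ is confined to such a set $S_{k'}(\tilde H')$.

We may now bound $\phi_k$ and $\phi_{k'}$ by their suprema over the boxes and integrate over $t$ and $t'$ separately. By Lemma 4.8 and (8), these pairs contribute at most $(1+o(1))(N^m|A|)^2$ to $\mathbb E\,\Xi^2$.

For interfering pairs, assume by symmetry that an observation $i\in B_j$ is near a corner of $B'$. Condition on the observations outside $B$. Let $v$ be the center of the cube containing $u'$. By (3) and Lemma A.3, the corners of $B'$ lie in $CL$ intervals of length $\delta$, determined by $v$ and the conditioning. Thus $t_j+(v-u)\cdot y_i$ lies in a given set of measure at most $CL\delta$. The integral of $Ce^{-c|y|}$ over such $y$ is at most
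$$CL\min\{1,\delta/|v-u|\}.$$
Summing over the cubes, and using $\min(1,x)\le\min(1,\sqrt x)$, gives at most $CL(Nr)^m\sqrt{\delta/r}$. Each cube contains at most $L^{23m}$ peaks. Integrating over $u$ and $t$ as in (9), the interfering pairs contribute at most
$$C(Nr)^{2m}L^{23m+1}\sqrt{\delta/r}=o((Nr)^{2m}).$$
We conclude that
$$\mathbb E\big(\Xi-N^m|A|\big)^2=o((Nr)^{2m}).\tag{10}$$

*Removing the weights.* Apply Lemma 4.6 at $u=0$ with $b=L^2Nr$ and resolution $b^2L^{28}/N$. By (3), with probability at least $1-1/L$, all modal triangles for $u\in A$ lie within $o(1)$ of $T_N(a_0)$. Put $\rho_0=\rho(a_0,T_N(a_0))$. On this event the number of peaks is $(\rho_0+o(1))\Xi$, and the main term of the theorem is $(\rho_0+o(1))N^m|A|$. Off this event, both are at most $C(\Xi+(Nr)^m)$, whose second moment is $O((Nr)^{2m})$. Together with (10), this proves the formula.

Finally, suppose $r_N=o(1/N)$. Then $A_N$ lies in one cube of side $1/N$, whose center is $L^2$-stable with probability tending to one. On that event every local maximum in $A_N$ comes from a peak. By (9), the expected number of peaks tends to zero. □

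*Proof of Corollary 4.3.* Almost surely, the projected empirical distribution functions converge uniformly to $F_a$ for every $a$. As in the proof of Theorem 3.4, all limit points of $T_N(a)$ are then modal triangles of $F_a$. Apply bounded convergence in Theorem 4.2. □

*Proof of Corollary 4.4.* By Theorem 4.2, with probability tending to one, each of the two adjacent open arcs of length $(\log N)^{400}/N$ contains a strict local maximum. A continuous nondecreasing path cannot leave such a point. □
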